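\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand*{\trans}{^{\top}}
\newcommand*{\mi}{\mathrm{i}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand*{\cU}{\mathcal{U}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{On the limits of the shrink-and-expand technique\\ for interior eigenvalues}
\author{Claude}
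\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shrink-and-expand technique of Liu, Ma, and Shao lowers the cost of a block
eigensolver by setting part of the block aside for a few iterations.
It was analyzed for positive definite matrices and was expected to extend to
interior eigenvalues.
We determine when this is true for shift-and-invert subspace iteration with a
periodic schedule, in exact arithmetic.
For a real shift, the answer depends on the parity of the number \(q\) of
small-block iterations in a period.
If \(q\) is even, the algorithm converges from almost every initial guess, for
every Hermitian matrix whose eigenvalues have distinct nonzero distances to the
shift.
If \(q\) is odd, then for all block sizes and almost every matrix in an open set
of real symmetric matrices, it stagnates forever on an open set of initial
guesses.
For suitable block sizes and matrices with multiple eigenvalues, a Gaussian
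initial guess stagnates with probability arbitrarily close to one.
The cause is that one period acts as an area-preserving map in dimension three,
so that KAM theory applies.
With a suitable nonreal shift, or a suitable non-Hermitian matrix, stagnation
occurs for either parity.
We also give a symmetric \(4\times4\) integer matrix on which the adaptive
\texttt{slope} strategy, with its published thresholds, never terminates for an
open set of initial guesses.

\medskip
\noindent\textbf{Keywords:} Interior eigenvalues, subspace iteration,
shrink-and-expand technique, global convergence, area-preserving map

\medskip
\noindent\textbf{AMS subject classifications (2020).} 65F15, 37J40, 37N30
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let \(A\in\mathbb C^{n\times n}\) be Hermitian, and suppose that we want the
eigenpairs
\[
Av_i=\lambda_iv_i
\]
whose eigenvalues are closest to a shift \(\zeta\).
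The subspace iteration (SI) algorithm multiplies a block of vectors repeatedly
by \(B=(A-\zeta I)^{-1}\), and extracts approximations by the Rayleigh--Ritz
process.
Its main virtue is reliability.
Given a gap in the distances \(\abs{\lambda_i-\zeta}\) at the block size, SI
converges from almost every initial guess, wherever \(\zeta\) lies;
see~\cite{Parlett1998,Saad2011}, and~\cite{Zhao2026} for recent entrywise
asymptotics.

Liu, Ma, and Shao~\cite{LMS2024} proposed the \emph{shrink-and-expand}
technique to make SI and other block eigensolvers cheaper.
Out of \(l\) Ritz vectors, only the first \(k\) are iterated for a while.
The others are stored and put back later.
They report savings of \(20\%\)--\(30\%\).
For positive definite \(A\), they prove that the first step of SI after a
shrinkage has nearly the rate of the large block, provided that the appended
vectors are accurate.
Their Algorithm~1 is stated for any Hermitian matrix and any complex shift.
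In their conclusions they expect the technique to extend to other parts of the
spectrum, and perhaps to some non-Hermitian matrices.

There is a reason for caution.
In the interior of the spectrum, a Ritz value close to the shift may belong to a
poor vector~\cite{Morgan1991,JS2001,Shao2026}.
Ordinary SI is not affected, since its subspaces do not depend on the Ritz
vectors, but a shrinkage feeds the Ritz vectors back into the iteration.
On the other hand, the cited difficulty concerns a single extraction, and need
not imply any lasting harm.
The technique never discards a vector for good, and it keeps applying full steps
of SI.

Lasting failure has been proved for some other eigensolvers on nonsymmetric
matrices.
Batterson and Smillie~\cite{BS1990} showed that the Rayleigh quotient iteration
can fail on an open set of initial vectors, and their dynamical point of view is
the model for this paper.
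Embree~\cite{Embree2009} showed that the restarted Arnoldi method with exact
shifts can remove the desired eigenvector.
We know of no published global convergence theorem or counterexample for the
shrink-and-expand technique.

This paper provides both.
We work in exact arithmetic, with a schedule that repeats \(q\ge1\) small-block
iterations and \(s\ge1\) large-block iterations.
This is the \texttt{fix} strategy of~\cite{LMS2024}.
Our results are as follows.
\begin{itemize}
\item Consider real shifts, and real symmetric matrices for which the distances
\(\abs{\lambda_i-\zeta}\) are distinct and nonzero.
For any \(1\le k<l<n\) and any \(s\), the algorithm converges to the desired
subspace from almost every initial guess on all these matrices \emph{if and only
if \(q\) is even} (Theorems~\ref{thm:even} and~\ref{thm:odd}).
For odd \(q\), neither a large \(s\) nor a large eigenvalue gap restores the
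guarantee.
\item For odd \(q\), the probability of failure from a Gaussian initial guess
can be arbitrarily close to one (Theorem~\ref{thm:gauss}).
These examples use multiple eigenvalues and specially chosen block sizes.
\item With a nonreal shift, every such schedule fails on an open set of initial
guesses for some Hermitian \(3\times3\) matrix, and for all complex matrices
near it (Theorem~\ref{thm:complex}).
\item The adaptive \texttt{slope} strategy of~\cite{LMS2024} can lock into
\(q=3\) and run forever on \(\diag(20,-21,40,10^6)\) with \(k=1\) and \(l=2\)
(Proposition~\ref{prop:slope}).
\end{itemize}
None of this contradicts the theorems or the experiments of~\cite{LMS2024},
which concern definite matrices.
For those, Theorem~\ref{thm:even} gives convergence from almost every initial
guess for every \(q\), if the eigenvalues are simple.

Section~\ref{sec:prelim} fixes the algorithm and recalls the tools from
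dynamical systems.
Section~\ref{sec:even} treats even \(q\).
Section~\ref{sec:3d} explains the failure on a \(3\times3\) matrix, and
Section~\ref{sec:general} states the general results.
The explicit example is in Section~\ref{sec:example}.
The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Subspace iteration with shrinkage and expansion}
Fix block sizes \(1\le k<l<n\), integers \(q,s\ge1\), and \(p=q+s\).
In the notation of~\cite{LMS2024}, \(k=n_{\mathrm{es}}\), \(l=n_{\mathrm{ex}}\),
\(p=j_{\mathrm e}\), and \(s=j_{\mathrm s}\).
One \emph{cycle} acts on an \(l\)-dimensional subspace \(\cS\) in three steps.
\begin{enumerate}
\item Compute the Ritz pairs of \(A\) on \(\cS\).
Keep the \(k\) Ritz vectors whose Ritz values are closest to \(\zeta\), and drop
the others.
Call their spans \(\cX\) and \(\cY\), respectively.
\item Multiply \(\cX\) by \(B\) a total of \(q\) times, and then append \(\cY\).
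\item Multiply the resulting subspace by \(B\) a total of \(s\) times.
\end{enumerate}
The outcome is
\begin{equation}
\label{eq:cycle}
\Phi(\cS)=B^s(B^q\cX+\cY)=B^p\cX+B^s\cY.
\end{equation}
The algorithm starts from a full-rank \(n\times l\) matrix \(X^{(0)}\), performs
a fixed number \(j_0\ge1\) of large-block warm-up iterations, and then repeats
the cycle:
\[
\cS_0=B^{j_0}\Span\{X^{(0)}\},\qquad \cS_{m+1}=\Phi(\cS_m).
\]
This is~\cite[Algorithm~1]{LMS2024} with the \texttt{fix} strategy, the period
being counted from the first shrinkage.%
\footnote{That algorithm sorts the Ritz values by magnitude.
For Hermitian matrices and the zero or purely imaginary shifts used below, this
is the same as sorting by distance to \(\zeta\).}
A real shift can be absorbed into \(A\).
Hence \(\zeta=0\) and \(B=A^{-1}\) everywhere, except in
Theorem~\ref{thm:complex} and its proof.

Let \(\cX^{(j)}\) be the search space after iteration \(j\), and let
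\(\mathcal V_1\) be the eigenspace of the eigenvalue closest to \(\zeta\).
We say that the algorithm \emph{stagnates} if
\[
\liminf_{j\to\infty}\ \max_{v\in\mathcal V_1,\ \norm{v}_2=1}
\dist\bigl(v,\cX^{(j)}\bigr)>0.
\]
In this case the search spaces do not contain an arbitrarily accurate
approximation to \(\mathcal V_1\), however one tries to extract it.

\subsection{Stability of elliptic fixed points}
Let \(\psi\) be a real analytic map defined near a fixed point
\(z_*\in\mathbb R^2\), with \(\det\psi'\equiv1\).
The fixed point is \emph{elliptic} if \(\trace\psi'(z_*)=2\cos\omega\) with
\(0<\omega<\pi\).
Then \(\psi'(z_*)\) is a rotation with respect to some Euclidean norm, which we
write as \(\abs{\cdot}\).
The fixed point is \emph{stable} if every neighborhood of \(z_*\) contains the
forward orbits of all points sufficiently close to \(z_*\).
A real number \(x\) is \emph{Diophantine} if there are \(c_1,c_2>0\) with
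\(\dist(mx,\mathbb Z)\ge c_1m^{-c_2}\) for all integers \(m\ge1\).
Almost every real number has this property.

\begin{theorem}[R\"ussmann~\cite{Russmann2002}; see also~\cite{FK2009}]
\label{thm:kam}
If \(z_*\) is elliptic and \(\omega/(2\pi)\) is Diophantine, then \(z_*\) is
stable.
\end{theorem}

No twist condition is needed in this theorem.
For explicit examples we use the following consequence of Baker's bound for
linear forms in logarithms~\cite[Theorem~3.1]{Baker1975}:
if \(e^{\mi\omega}\) is algebraic and is not a root of unity, then
\(\omega/(2\pi)\) is Diophantine.

To pass to higher dimensions we need stability under decaying perturbations.
The next lemma is a version of the reduction principle of center manifold
theory~\cite{Carr1981}.

\begin{lemma}
\label{lem:shadow}
Let \(z_*\) be elliptic and stable, and let \(0<\varrho<1\).
For every \(r>0\) there is \(\delta>0\) such that, for all \(m\ge0\),
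\[
\abs{z_0-z_*}\le\delta,\quad
\abs{z_{i+1}-\psi(z_i)}\le\delta\varrho^i\ \ (0\le i<m)
\qquad\Longrightarrow\qquad
\abs{z_m-z_*}\le r.
\]
\end{lemma}
\begin{proof}
Take \(z_*=0\) and \(1<L<1/\varrho\).
Decrease \(r\) so that \(\psi\) is injective on \(\abs z\le r\) and its local
inverse is \(L\)-Lipschitz there.
Choose \(\delta_1\le r/2\) such that orbits starting in \(\abs z\le\delta_1\)
remain in \(\abs z\le r/2\), and put
\(\delta=\delta_1/\bigl(1+L/(1-L\varrho)\bigr)\).
We show by induction that \(z_m=\psi^m(\hat z_m)\) with
\[
\abs{\hat z_m}\le\delta+L\delta\sum_{0\le i<m}(L\varrho)^i\le\delta_1.
\]
The points \(z_{m+1}\) and \(\psi^{m+1}(\hat z_m)\) are at most
\(\delta\varrho^m\) apart.
Apply \(\psi^{-1}\) to both, \(m+1\) times.
Their distance never exceeds \(L^{m+1}\delta\varrho^m\le r/2\), so both remain
in \(\abs z\le r\).
This produces \(\hat z_{m+1}\) with the required bound.
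\end{proof}

\section{Convergence when \texorpdfstring{\(q\)}{q} is even}
\label{sec:even}

\begin{theorem}
\label{thm:even}
Let \(\mathbb F\) be \(\mathbb R\) or \(\mathbb C\), and let
\(A\in\mathbb F^{n\times n}\) be Hermitian with
\(0<\abs{\lambda_1}<\dotsb<\abs{\lambda_n}\).
Suppose that \(q\) is even or that \(A\) is definite.
\begin{enumerate}
\item[(i)] For every initial guess, all \(\cS_m\) have dimension \(l\), and they
converge to an invariant subspace of \(A\).
\item[(ii)] For almost every \(X^{(0)}\in\mathbb F^{n\times l}\), the limit is
\(\Span\{v_1,\dotsc,v_l\}\).
\end{enumerate}
\end{theorem}
\begin{proof}
After replacing a negative definite \(A\) by \(-A\), the matrix \(C=B^q\) is
positive definite.
Let \(\Pi_{\cS}\) be the orthogonal projector onto \(\cS\), and put
\(\varphi(\cS)=\trace(C\Pi_{\cS})\).

We first recall a classical monotonicity property of SI;
cf.~\cite{HM1994}.
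With \(H=\log C\), the projector \(\Pi\) onto \(C^t\cS\) satisfies
\(\dot\Pi=(I-\Pi)H\Pi+\Pi H(I-\Pi)\).
In an orthonormal eigenbasis of \(C\), with eigenvalues \(c_i\), this gives
\begin{equation}
\label{eq:mono}
\frac{\mathrm d}{\mathrm dt}\varphi(C^t\cS)
=\sum_{i,j}\abs{\Pi_{ij}}^2(c_i-c_j)(\log c_i-\log c_j)\ge0.
\end{equation}
Thus \(\varphi(C^t\cS)\ge\varphi(\cS)\) for \(t>0\), with equality only if
\(\cS\) is invariant under \(C\).
This holds for any positive definite matrix in place of \(C\).

Now let \(C_{\cY}\) be the compression of \(C\) to \(\cY^\perp\), which is again
positive definite.
Since \(\cX\subset\cY^\perp\), we have the orthogonal decomposition
\[
\cS^+:=C\cX+\cY=C_{\cY}\cX\oplus\cY.
\]
Hence \(\dim\cS^+=l\), and~\eqref{eq:mono} applied to \(C_{\cY}\) and \(\cX\)
gives \(\varphi(\cS^+)\ge\varphi(\cS)\).
Moreover, \(B^s\) is the product of \(C^{s/q}\) and a unitary matrix that
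commutes with \(C\).
Therefore
\[
\varphi(\cS_m)\le\varphi(\cS_m^+)\le\varphi(C^{s/q}\cS_m^+)=\varphi(\cS_{m+1}).
\]
As \(\varphi\) is bounded, the increments tend to zero.
Every limit point of \((\cS_m^+)\), and hence of \((\cS_m)\), is therefore
invariant under \(C\).
There are finitely many such subspaces, each spanned by eigenvectors of \(A\).
Each is a fixed point at which \(\Phi\) is continuous, because its Ritz values
have distinct moduli.
So the sequence eventually cannot pass from the vicinity of one of them to that
of another, which proves~(i).
For~(ii), see Appendix~\ref{app:even}.
\end{proof}

\begin{remark}
The monotonicity of \(\varphi\) uses only \(\cX\perp\cY\).
It does not matter how badly the Rayleigh--Ritz process ranks the vectors.
The parameters \(j_{\mathrm e}=12\), \(j_{\mathrm s}=2\) of~\cite{LMS2024} give
\(q=10\), and so are covered by the theorem.
\end{remark}

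\section{A \texorpdfstring{\(3\times3\)}{3x3} example of stagnation}
\label{sec:3d}
In this section \(k=1\), \(l=2\), and the matrix is
\[
D=\diag(\lambda_1,\lambda_2,\lambda_3)=\diag(a,-b,c),\qquad 0<a<b<c.
\]
Put \(d_i=1/\prod_{j\ne i}(\lambda_i-\lambda_j)\), so that \((d_1,d_2,d_3)\) is
a positive multiple of \((-(b+c),\,c-a,\,a+b)\).
The sum \(\sum_id_iu_i\) is a second divided difference.
It vanishes exactly when \(u_i=u(\lambda_i)\) for an affine function \(u\).

Consider a plane with a real unit normal \(w\) that has no zero entry.
Its Ritz values are the zeros of the secular function~\cite{Golub1973}
\[
W(t)=\sum_i\frac{w_i^2}{\lambda_i-t}
=-\frac{(t-\theta)(t-\eta)}{\prod_i(t-\lambda_i)},
\qquad -b<\theta<a<\eta<c.
\]
The corresponding Ritz vectors are \(x=(D-\theta I)^{-1}w\) and
\(y=(D-\eta I)^{-1}w\).
Comparing residues gives
\begin{equation}
\label{eq:wxy}
w_i^2=d_i(\lambda_i-\theta)(\lambda_i-\eta),\quad
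w_ix_i=d_i(\lambda_i-\eta),\quad
w_iy_i=d_i(\lambda_i-\theta),\quad
x_iy_i=d_i.
\end{equation}
Conversely, the first formula defines a unit normal for any
\(-b<\theta<a<\eta<c\).

\subsection{Why a cycle preserves area}
A cycle multiplies \(x\) and \(y\) by two different diagonal matrices.
Any such operation preserves area in logarithmic coordinates.

\begin{lemma}
\label{lem:area}
Let \(F=\diag(f_i)\) and \(G=\diag(g_i)\) be nonsingular complex matrices, and
suppose that the cross product \(w'=Fx\times Gy\) has no zero entry.
Then the Jacobian matrix of
\[
\bigl(\log(w_1/w_2),\log(w_3/w_2)\bigr)\longmapsto
\bigl(\log(w'_1/w'_2),\log(w'_3/w'_2)\bigr)
\]
has determinant \(1\).
Its trace is
\begin{equation}
\label{eq:trace}
2\,\frac{P(\theta)Q(\eta)+P(\eta)Q(\theta)}{P(\theta)Q(\eta)-P(\eta)Q(\theta)},
\end{equation}
where \(P\) and \(Q\) are the affine functions with
\(d_iP(\lambda_i)=w'_if_ix_i\) and \(d_iQ(\lambda_i)=w'_ig_iy_i\).
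\end{lemma}
\begin{proof}
The functions \(P\) and \(Q\) exist because
\(\sum_iw'_if_ix_i=\sum_iw'_ig_iy_i=0\).
They are linearly independent because \(Fx\) and \(Gy\) are.
For an affine function \(u\), put \(\ell_u(\xi)=\sum_id_iu(\lambda_i)\xi_i\).
This identifies the affine functions with the dual of
\(\mathbb C^3/\Span\{[1,1,1]\trans\}\).

For a variation of \(w\), let \(\xi_w\), \(\xi_x\), \(\xi_y\), and \(\xi_{w'}\)
be the entrywise logarithmic derivatives of \(w\), \(x\), \(y\), and \(w'\).
Since \(x_iy_i\) is constant, \(\xi_y=-\xi_x\).
Differentiating the four orthogonality relations and using~\eqref{eq:wxy}, we
obtain
\[
\ell_{t-\eta}(\xi_w+\xi_x)=\ell_{t-\theta}(\xi_w-\xi_x)=0,\qquad
\ell_P(\xi_{w'}+\xi_x)=\ell_Q(\xi_{w'}-\xi_x)=0.
\]
On the quotient space, each of the maps \(\xi_w\mapsto\xi_x\) and
\(\xi_x\mapsto\xi_{w'}\) thus has the eigenvalues \(-1\) and \(1\).
In the coordinates \(u\mapsto(u(\theta),u(\eta))\), their transposes are \(R\)
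and \(VRV^{-1}\), where
\[
R=\bmat{-1&0\\0&1},\qquad V=\bmat{P(\theta)&Q(\theta)\\P(\eta)&Q(\eta)}.
\]
The product \(RVRV^{-1}\) has determinant \(1\) and trace~\eqref{eq:trace}.
\end{proof}

\subsection{Why the iteration can be trapped when
\texorpdfstring{\(q\)}{q} is odd}
Let \(q\) be odd.
With the sign matrix \(E=\diag(-1,(-1)^s,1)\), put
\[
F=ED^{-p}=\diag(-a^{-p},-b^{-p},c^{-p}),\qquad
G=ED^{-s}=\diag(-a^{-s},b^{-s},c^{-s}).
\]
If \(\theta>0\), then \(x\) is kept and \(E\Phi(\cS)=\Span\{Fx,Gy\}\).
Diagonal sign matrices commute with \(\Phi\).
Hence \(\Phi\) and \(E\Phi\) induce the same map \(\psi\) of the coordinates
\[
z=\bigl(\log\abs{w_1/w_2},\ \log\abs{w_3/w_2}\bigr).
\]
The mean of \(a\), \(-b\), \(c\) with the weights \((b+c)u_1\), \((c-a)u_2\),
\((a+b)u_3\) is
\[
M(u_1,u_2,u_3)=a+\frac{(a+b)(c-a)(u_3-u_2)}{(b+c)u_1+(c-a)u_2+(a+b)u_3}.
\]
Define
\begin{equation}
\label{eq:star}
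\theta_*=M(a^{-s},b^{-s},c^{-s}),\qquad
\eta_*=M(a^{-p},-b^{-p},c^{-p}),\qquad
\tau_*=M(a^s,b^s,c^s).
\end{equation}

\begin{proposition}
\label{prop:3d}
Let \(q\) be odd.
\begin{enumerate}
\item[(i)] We have \(0<\theta_*<a<\eta_*<c\) and \(\tau_*>a\).
The plane \(\cS_*\) with Ritz values \(\theta_*\), \(\eta_*\) and positive unit
normal \(w_*\) satisfies \(E\Phi(\cS_*)=\cS_*\).
\item[(ii)] The corresponding fixed point \(z_*\) of \(\psi\) is elliptic if
\begin{equation}
\label{eq:elliptic}
\tau_*<\eta_*.
\end{equation}
For any \(0<a<c\), this holds whenever \(b<c\) is close enough to \(c\).
\item[(iii)] The point \(z_*\) is stable for almost every \((a,b,c)\)
satisfying~\eqref{eq:elliptic}.
It is also stable for every rational triple satisfying~\eqref{eq:elliptic} for
which \(\trace\psi'(z_*)\) is not an integer.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The inequalities \(\theta_*<a<\tau_*\) follow from \(b<c\).
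The sign of \(\theta_*\) is that of
\((b+c)a^{1-s}-(c-a)b^{1-s}+(a+b)c^{1-s}\), which is positive.
The denominator in the formula for \(\eta_*\) exceeds \((a+b)(b^{-p}+c^{-p})\),
so \(a<\eta_*<c\).

The definitions~\eqref{eq:star} say that
\begin{equation}
\label{eq:means}
\sum_id_if_i(\lambda_i-\eta_*)=\sum_id_ig_i(\lambda_i-\theta_*)
=\sum_i\frac{d_i}{g_i}(\lambda_i-\tau_*)=0.
\end{equation}
By~\eqref{eq:wxy}, the first two sums are \(w_*\trans Fx\) and \(w_*\trans Gy\),
so \(Fx\) and \(Gy\) lie in \(\cS_*\).
Their vanishing also shows that there are affine functions with
\begin{equation}
\label{eq:PQ}
P(\lambda_i)=f_i(\lambda_i-\eta_*),\qquad Q(\lambda_i)=g_i(\lambda_i-\theta_*).
\end{equation}
All three values of \(P\) are positive, whereas \(Q(a)<0<Q(c)\).
Hence \(Fx\) and \(Gy\) are linearly independent, and they span \(\cS_*\).

(ii) Up to a common factor, \eqref{eq:PQ} gives the functions of
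Lemma~\ref{lem:area}.
Since \(Q(\lambda_i)/g_i\) is affine in \(\lambda_i\), we have
\(\sum_i(d_i/g_i)Q(\lambda_i)=0\).
The weights \(d_i/g_i\) are positive, so~\eqref{eq:means} yields
\(Q(\tau_*)=0\).
Therefore
\begin{equation}
\label{eq:kappa}
\trace\psi'(z_*)=2\,\frac{1+\kappa}{1-\kappa},\qquad
\kappa=\frac{P(\eta_*)}{P(\theta_*)}\cdot\frac{\theta_*-\tau_*}{\eta_*-\tau_*}.
\end{equation}
Under~\eqref{eq:elliptic} we have \(\kappa<0\), and the trace lies in
\((-2,2)\).
As \(b\uparrow c\), both \(\theta_*\) and \(\tau_*\) tend to \(a\), while
\(\eta_*\) tends to a point of \((a,c)\).
So~\eqref{eq:elliptic} holds for \(b\) close to \(c\).

(iii) The trace is a rational function of \((a,b,c)\) with rational
coefficients.
It is not constant, since it is less than \(2\) and tends to \(2\) as
\(b\uparrow c\).
Hence the preimage of a null set under it is null, and \(\omega/(2\pi)\) is
Diophantine for almost every triple.
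If the trace is rational but not an integer, then it is not an algebraic
integer, so the algebraic number \(e^{\mi\omega}\) is not a root of unity.
In both cases Lemma~\ref{lem:area} and Theorem~\ref{thm:kam} give stability.
\end{proof}

We call \((a,b,c)\) a \emph{trapping triple} if~\eqref{eq:elliptic} holds and
\(z_*\) is stable.
In the cycle that starts at \(\cS_*\), the search spaces are the lines spanned
by \(D^{-i}x\), \(1\le i<q\), and the planes with normals \(D^{-i}Ew_*\),
\(0\le i\le s\).
None of these vectors has a zero entry, so none of the spaces contains an
eigenvector.
For a trapping triple, it follows by continuity that the algorithm stagnates
whenever \(\cS_0\) is close enough to \(\cS_*\).

\section{Stagnation in the general case}
\label{sec:general}
We extend the example in three directions: to arbitrary block sizes, to random
initial guesses, and, with a nonreal shift, to arbitrary \(q\).

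\subsection{Arbitrary block sizes}
\begin{theorem}
\label{thm:odd}
Let \(q\) be odd, \(s,j_0\ge1\), \(1\le k<l<n\), and \(0<\rho<1\).
There is a nonempty open set of real symmetric \(n\times n\) matrices, all with
\[
0<\abs{\lambda_1}<\dotsb<\abs{\lambda_n},\qquad
\abs{\lambda_k/\lambda_{l+1}}<\rho,
\]
such that for almost every \(A\) in this set, the algorithm stagnates for a
nonempty open set of initial guesses \(X^{(0)}\in\mathbb R^{n\times l}\).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:odd}.
\end{proof}

On the same matrices, and from almost every initial guess, the subspaces of
ordinary SI with block size \(l\) approximate \(v_1,\dotsc,v_k\) with error
\(O(\rho^j)\).
The theorem includes \(q=1\) with an arbitrarily large \(s\).
Thus one small-block iteration in a period of any length can destroy
convergence.

\subsection{Gaussian initial guesses}
The open sets in Theorem~\ref{thm:odd} may be small, and one might hope that a
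random initial guess usually avoids them.
No guarantee of this kind holds uniformly over matrices and block sizes.

\begin{theorem}
\label{thm:gauss}
Let \(q\) be odd, \(s,j_0\ge1\), and \(\rho,\varepsilon\in(0,1)\).
There are block sizes \(k<l\) such that for every \(n>l\) there is a nonsingular
real symmetric \(n\times n\) matrix with
\[
\lambda_1=\dotsb=\lambda_k,\qquad
\abs{\lambda_k/\lambda_i}<\rho\quad(i>k),
\]
on which the algorithm stagnates with probability at least \(1-\varepsilon\)
when \(X^{(0)}\) has independent real standard normal entries.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Here ordinary SI approximates \(\mathcal V_1\) with error \(O(\rho^j)\) almost
surely, with either of the two block sizes.
The failure comes only from alternating between them.

\subsection{Nonreal shifts and non-Hermitian matrices}
For a nonreal shift, an even power of \(B\) need not be positive definite.
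The induced map of the moduli \(\abs{w_i}\) also need not preserve area, and it
can have an attracting fixed point.

\begin{theorem}
\label{thm:complex}
Let \(q,s,j_0\ge1\), \(k=1\), \(l=2\), \(0<a<c\), and
\(\zeta=\mi c\cot\bigl(\pi/(4q)\bigr)\).
If \(b<c\) is close enough to \(c\), the algorithm applied to
\(D=\diag(a,-b,c)\) with shift \(\zeta\) stagnates for a nonempty open set of
initial guesses in \(\mathbb C^{3\times2}\).
The same holds for every matrix in a neighborhood of \(D\) in
\(\mathbb C^{3\times3}\).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complex}.
\end{proof}

\begin{remark}
For a non-Hermitian matrix, the Ritz pairs are the eigenpairs of its orthogonal
compression, as usual.
Subtracting \(\zeta I\) gives, for every \(q\) and \(s\), an open set of
complex non-Hermitian matrices on which the algorithm fails with zero shift.
\end{remark}

\section{A numerical example for the \texttt{slope} strategy}
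\label{sec:example}
The \texttt{slope} strategy of~\cite[Section~3.2]{LMS2024} chooses \(q\)
adaptively.
For a single desired eigenpair it monitors the relative residual
\(r^{(j)}=\norm{A\hat v-\hat\lambda\hat v}_2/(\norm A_2+\abs{\hat\lambda})\) of
the first normalized Ritz pair, and the slope
\(c^{(j)}=\log_{10}(r^{(j-1)}/r^{(j)})\).
Let \(c_{\max}\) be the largest slope since the last shrinkage.
When \(c_{\max}/c^{(j)}>\mu\), the block is expanded in the next iteration, and
it is shrunk again \(j_{\mathrm s}\) iterations later.
The published settings are \(\mu=1.1\) and \(j_{\mathrm s}=2\), with the first
shrinkage as soon as \(j\ge5\) and \(r^{(j)}\le10^{-4}\), and termination when
\(r^{(j)}\le10^{-10}\).

\begin{proposition}
\label{prop:slope}
Let \(A=\diag(20,-21,40,10^6)\), \(\zeta=0\), \(k=1\), and \(l=2\), with one
desired eigenpair.
With the settings above, SI with the \texttt{slope} strategy never terminates
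for a nonempty open set of initial guesses in \(\mathbb R^{4\times2}\).
\end{proposition}
\begin{proof}
Take \((a,b,c)=(20,21,40)\), \(q=3\), and \(s=2\).
Then~\eqref{eq:star} gives
\[
\theta_*=\frac{7224}{517}\approx13.9729,\quad
\tau_*=\frac{2399}{81}\approx29.6173,\quad
\eta_*=20+\frac{87316962820}{6091613293}\approx34.3340,
\]
and \(w_*\approx[0.32459,\,0.87964,\,0.34767]\trans\).
In~\eqref{eq:kappa} we have \(P(\eta_*)/P(\theta_*)\approx0.22514\) and
\(\kappa\approx-0.7468\).
The trace is approximately \(0.290\), so the triple is trapping by
Proposition~\ref{prop:3d}.

At \(\cS_*\) we have
\[
[20^5Fx,\ 20^2Gy]=[x,y]\,T,\qquad
T\approx\bmat{-0.914&0.482\\0.206&0.145},\qquad \norm{T^{-1}}_2<5.
\]
To first order, a cycle multiplies a small fourth row of the basis \([x,y]\) by
\(\diag\bigl((20/10^6)^5,(20/10^6)^2\bigr)T^{-1}\), whose norm is less than
\(10^{-8}\).
So this row decays geometrically, and it perturbs \(\psi\) by an amount at most
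proportional to its norm.
By Lemma~\ref{lem:shadow}, \(\cS_*\) is a stable fixed point of \(E\Phi\) among
the planes in \(\mathbb R^4\), where \(E\) is extended by a diagonal entry~\(1\).

It remains to check that the strategy follows this schedule.
Start from \(\Span\{X^{(0)}\}=A^5\cS_*\).
On a plane in \(\mathbb R^3\), the squared residual norm of the normalized Ritz
vector for \(\theta\) is
\(1/W'(\theta)=(a-\theta)(b+\theta)(c-\theta)/(\eta-\theta)\).
The residual norms are listed in Table~\ref{tab:res}.
All relative residuals lie between \(10^{-5}\) and \(2\times10^{-5}\).
Hence the first shrinkage occurs at \(j=5\), and the stopping test is never met.

The slopes after the shrinkage are \(c^{(6)}\approx0.0271\) and
\(c^{(7)}\approx0.0185\).
The ratio \(c_{\max}/c^{(j)}\) is therefore \(1\) for \(j=6\) and about \(1.46\)
for \(j=7\).%
\footnote{The slope \(c^{(5)}\) is negative, so it makes no difference whether
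it is counted in \(c_{\max}\).}
The block is expanded in iteration \(8\), after the third small-block
multiplication.
Iteration \(10\) ends at \(E\cS_*\), and the pattern repeats.
All these decisions are strict inequalities.
By stability, they are the same in every cycle for all nearby initial guesses.
\end{proof}

\begin{table}[tb]
\centering
\caption{Residual norms \(\norm{A\hat v-\hat\lambda\hat v}_2\) along the orbit
in Proposition~\ref{prop:slope}, evaluated from the formulas of
Section~\ref{sec:3d}.
From \(j=5\) on, they have period five.}
\label{tab:res}
\small
\begin{tabular}{c|ccccc|ccccc}
\hline
\(j\) & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\
\hline
\(\dim\cX^{(j)}\) & 2 & 2 & 2 & 2 & 2 & 2 & 1 & 1 & 2 & 2\\
residual & 15.8 & 15.3 & 14.9 & 14.5 & 14.6 & 16.41 & 15.42 & 14.78 & 14.53 & 14.62\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and outlook}
For SI with a real shift and a periodic schedule, the shrink-and-expand
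technique retains generic convergence to interior eigenvalues exactly when the
number of small-block iterations per cycle is even.
Fixing that number at an even value is a safeguard that needs no extra work.
Monitoring the slope of the residual does not replace it, and parity gives no
protection for nonreal shifts.

Several questions remain open.
We have not estimated the size of the trapping regions, nor how often they are
met in applications or survive rounding errors.
The function \(\varphi\) in Theorem~\ref{thm:even} depends on \(q\), so the
proof does not cover an even \(q\) that changes from cycle to cycle.
Finally, it would be useful to know whether harmonic
extraction~\cite{Morgan1991} removes the parity restriction.

\appendix

\section{Proof of Theorem~\ref{thm:even}(ii)}
\label{app:even}
We use the standard stable manifold argument.
Some care is needed because \(\Phi\) is only piecewise analytic.

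Let \(\cU\) be the set of \(l\)-dimensional subspaces with \(l\) distinct Ritz
values.
Its complement in the Grassmann manifold is closed and semialgebraic.
We claim that it has real codimension at least two.
If \(\Span\{X\}\) contains no eigenvector, then \((A-\theta I)X\) has full rank
for every real \(\theta\).
Hence \(X\mapsto X^*(A-\theta I)X\) is a submersion at \(X\) into the Hermitian
matrices over \(\mathbb F\).
Hermitian matrices of nullity at least two have codimension at least three.
Letting \(\theta\) vary, we see that the subspaces with a multiple Ritz value
and no eigenvector have codimension at least two.
The subspaces containing a given \(v_i\) form a connected analytic submanifold
of positive codimension.
On it, the discriminant of the compression of \(A\) is not identically zero, as
the invariant subspaces show.
This proves the claim.
In particular, \(\cU\) is connected and has full measure.

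On \(\cU\), number the Ritz values in increasing algebraic order.
For each \(k\)-element set \(J\subset\{1,\dotsc,l\}\), let \(\Phi_J\) be the
map~\eqref{eq:cycle} that keeps the Ritz vectors indexed by \(J\).
By the proof of~(i) it never loses rank, so it is real analytic on \(\cU\).
At each point of \(\cU\), \(\Phi\) agrees with some \(\Phi_J\).

Near an invariant subspace \(\Span\{v_i:i\in K\}\), use the coordinates
\(Z=(z_{ji})\) given by the basis \(v_i+\sum_{j\notin K}z_{ji}v_j\), \(i\in K\).
The projected pencil is diagonal up to \(O(\norm Z_2^2)\), so these basis
vectors are Ritz vectors up to \(O(\norm Z_2^2)\).
Thus the derivative of \(\Phi_J\) at \(Z=0\) multiplies \(z_{ji}\) by
\((\lambda_i/\lambda_j)^p\) or by \((\lambda_i/\lambda_j)^s\).
This has two consequences.

First, this derivative is invertible.
Since \(\cU\) is connected and \(\Phi_J\) is analytic, the critical points of
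\(\Phi_J\) form a null set.
Preimages of null sets under each \(\Phi_J\), and hence under \(\Phi\), are
therefore null.

Second, each invariant subspace is a hyperbolic fixed point of \(\Phi\).
Unless \(K=\{1,\dotsc,l\}\), it has a multiplier of modulus greater than one.
By the stable manifold theorem~\cite{Shub1987}, the points whose forward orbits
stay in a small neighborhood of it then lie in a submanifold of positive
codimension.

An orbit with a wrong limit must enter one of these finitely many null sets.
So \(\cS_0\) lies in a countable union of null sets.
The map \(X^{(0)}\mapsto\cS_0\) is a submersion, and~(ii) follows.
\qed

\section{Proof of Theorem~\ref{thm:odd}}
\label{app:odd}
\emph{Choice of the eigenvalues.}
Take \((a,b,c)\) satisfying~\eqref{eq:elliptic} and \(a/c<\rho\).
With \(P\) and \(Q\) from~\eqref{eq:PQ}, put
\[
f(t)=\frac{P(t)}{t-\eta_*},\qquad g(t)=\frac{Q(t)}{t-\theta_*},
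\]
so that \(F=f(D)\) and \(G=g(D)\).
The function \(f\) is strictly monotone on \([-b,a]\), with end values
\(-b^{-p}\) and \(-a^{-p}\).
Hence \(\abs{a^pf(-a)}<1\).
Also \(g(\tau_*)=0\) and \(a<\tau_*<\eta_*\).
We form a diagonal matrix \(A\) by appending to \(D\) three groups of
eigenvalues \(\nu\), with coordinate eigenvectors \(e_\nu\):
\begin{enumerate}
\item[(a)] \(k-1\) values slightly below \(-a\), with \(\abs{\nu^pf(\nu)}<1\);
\item[(b)] \(l-k-1\) values in \((a,\eta_*)\) close to \(\tau_*\), with
\(\abs{\nu^sg(\nu)}<1\);
\item[(c)] \(n-l-1\) sufficiently large positive values.
\end{enumerate}
We make all moduli distinct.
We also make the moduli in~(a) smaller than \(b\), \(\eta_*\), \(\rho c\), and
the values in~(b).
Then \(a\) is the eigenvalue of smallest modulus, \(c\) is the \((l+1)\)st, and
the required gap holds.

Let \(\mathcal L\) be the span of the \(e_\nu\) in~(a) and~(b), and extend \(E\)
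by the identity.
On \(\hat\cS=\cS_*\oplus\mathcal L\) the Ritz values have distinct moduli.
The kept ones are \(\theta_*\) and those in~(a).
Thus \(E\Phi\) is analytic near \(\hat\cS\) and fixes it.
The subspaces \(\cS\oplus\mathcal L\), with \(\cS\) a plane in \(\mathbb R^3\)
near \(\cS_*\), form a locally invariant surface on which \(E\Phi\) acts as
\(\psi\).

\medskip
\emph{The directions transverse to the surface.}
Changing the sign of a single \(e_\nu\) fixes \(\hat\cS\) and commutes with
\(E\Phi\).
Hence the derivative of \(E\Phi\) at \(\hat\cS\) is block diagonal.
There is one block for the surface, one for each \(\nu\) in~(a) or~(b), which
describes tilting \(e_\nu\) towards \(w_*\), and one for each \(\nu\) in~(c),
which describes tilting \(\hat\cS\) towards \(e_\nu\).

For \(\nu\) in~(c), the \(e_\nu\)-components of the Ritz vectors are multiplied
by \(\nu^{-p}\) or \(\nu^{-s}\), followed by a change of basis that does not
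depend on \(\nu\).
This block has norm \(O(\nu^{-s})\), which is less than one for large \(\nu\).

For \(\nu\) in~(a), let \(W\) be the secular function of \(w_*\), and put
\[
u=\frac{(D-\nu I)^{-1}w_*}{W(\nu)},\qquad\text{so that}\quad w_*\trans u=1.
\]
Replace the basis vector \(e_\nu\) by \(e_\nu+\epsilon u\).
The residual \((A-\nu I)(e_\nu+\epsilon u)=\epsilon w_*/W(\nu)\) has a
projection of size \(O(\epsilon^2)\) onto the perturbed subspace.
So \(e_\nu+\epsilon u\) is a Ritz vector up to \(O(\epsilon^2)\).
By the sign symmetry, the first-order changes of the other Ritz vectors are
multiples of \(e_\nu\).
They do not affect the span of the images to first order.
Thus, to first order, \(E\Phi\) replaces \(e_\nu+\epsilon u\) by
\(e_\nu+\epsilon\nu^pFu\), and the multiplier is \(\nu^pw_*\trans Fu\).

Now \((f(t)-f(\nu))/(t-\nu)\) is a constant multiple of \(1/(t-\eta_*)\), and
\(W(\eta_*)=0\).
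Therefore
\[
w_*\trans Fu=\frac1{W(\nu)}\sum_i\frac{w_{*,i}^2f(\lambda_i)}{\lambda_i-\nu}
=f(\nu),
\]
where the sum is over the eigenvalues of \(D\).
The multiplier is \(\nu^pf(\nu)\).
For \(\nu\) in~(b), the same argument gives \(\nu^sg(\nu)\).
All transverse blocks thus have spectral radius less than one.

\medskip
\emph{Conclusion.}
Use local coordinates \((z,e)\) in which the surface is \(e=0\).
Since the surface is invariant, there are a norm and a \(\varrho<1\) such that,
near \(\hat\cS\), the image \((z',e')\) under \(E\Phi\) satisfies
\[
\norm{e'}\le\varrho\norm e,\qquad z'=\psi(z)+O(\norm e).
\]
If \((a,b,c)\) is trapping, induction with Lemma~\ref{lem:shadow} shows that
\(\hat\cS\) is a stable fixed point of \(E\Phi\).
As at the end of Section~\ref{sec:3d}, no search space in the cycle starting at
\(\hat\cS\) contains the eigenvector for \(a\).
Since \(\Phi^m=E^m(E\Phi)^m\), the algorithm stagnates for all \(\cS_0\) near
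\(\hat\cS\).
This is a nonempty open condition on \(X^{(0)}\).

All conditions on the eigenvalues are open, except the trapping property, which
holds almost everywhere by Proposition~\ref{prop:3d}.
The algorithm commutes with orthogonal changes of basis, and the map from a
symmetric matrix to its eigenvalues is a submersion where they are simple.
The theorem follows.
\qed

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}
Fix a trapping triple with \(a/b<\rho\).
Choose \(r>0\) so small that \(\theta>0\) and \(w'\) has no zero entry whenever
\(\abs{z-z_*}\le r\).
Let \(\delta\) be given by Lemma~\ref{lem:shadow} for \(\varrho=1/2\).
These constants depend only on the \(3\times3\) problem.
Put
\[
A_0=\diag(aI_{N_1},-bI_{N_2},cI_{N_3}),\qquad A=\diag(A_0,\nu I_{n-l-1}),
\]
with \(k=N_1\) and \(l=N_1+N_2+N_3-1\).
We shall choose the \(N_i\) first and \(\nu>\max\{c,1\}\) afterwards.

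\medskip
\emph{Hyperplanes of \(\mathbb R^{l+1}\).}
Write the unit normal of a hyperplane as \(w_1u_1+w_2u_2+w_3u_3\), where the
\(u_i\) are unit vectors in the three eigenspaces of \(A_0\).
Define \(z\) from \((w_1,w_2,w_3)\) as before, and suppose
\(\abs{z-z_*}\le r\).
The hyperplane is the orthogonal sum of a plane in \(\Span\{u_1,u_2,u_3\}\) and
the invariant subspace \(\Span\{u_1,u_2,u_3\}^\perp\).
Its Ritz values are \(\theta\), \(\eta\), and \(a\), \(-b\), \(c\) with
multiplicities \(N_1-1\), \(N_2-1\), \(N_3-1\).
Since \(0<\theta<a<\min\{\eta,b\}\), the kept ones are \(\theta\) and the copies
of \(a\).
So \(\Phi\) acts on \(z\) as \(\psi\).
All search spaces of the cycle have distance from \(u_1\in\mathcal V_1\) at
least some positive constant that depends only on the \(3\times3\) problem.

\medskip
\emph{Choice of the multiplicities.}
Let \(X_1\) consist of the first \(l+1\) rows of \(X^{(0)}\), and \(X_2\) of the
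other rows.
The normal of \(\Span\{X_1\}\) has the direction of a standard Gaussian vector
\(\xi\).
The normal of \(\Span\{A_0^{-j_0}X_1\}\) is \(A_0^{j_0}\xi\).
Let \(z_0\) be its coordinates, and take
\[
N_1=\lceil Nw_{*,1}^2a^{-2j_0}\rceil,\qquad
N_2=\lceil Nw_{*,2}^2b^{-2j_0}\rceil,\qquad
N_3=\lceil Nw_{*,3}^2c^{-2j_0}\rceil.
\]
By the law of large numbers, the squared norms of the three components of
\(A_0^{j_0}\xi\), divided by \(N\), tend in probability to \(w_{*,i}^2\) as
\(N\to\infty\).
Fix \(N\) such that \(\abs{z_0-z_*}\le\delta\) with probability at least
\(1-\varepsilon/2\).
This determines \(k\) and \(l\), and completes the proof if \(n=l+1\).

\medskip
\emph{Choice of \(\nu\).}
Represent a subspace of \(\mathbb R^n\) by a basis
\[
\bmat{U\\ \nu^{-1/2}Z},\qquad U\in\mathbb R^{(l+1)\times l},\quad U\trans U=I,
\]
and let \(z\) be the coordinates of the hyperplane \(\Span\{U\}\).
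The projected pencil is \((U\trans A_0U+Z\trans Z,\ I+\nu^{-1}Z\trans Z)\).
For \(\abs{z-z_*}\le r\) and small \(Z\), its spectral projector \(\Omega\) for
the kept Ritz values differs from that at \(Z=0\) by \(O(\norm Z_2^2)\),
uniformly in \(\nu\ge1\).
The image under \(\Phi\) is spanned by
\[
\bmat{A_0^{-p}U\Omega+A_0^{-s}U(I-\Omega)\\[2pt]
\nu^{-1/2}\bigl(\nu^{-p}Z\Omega+\nu^{-s}Z(I-\Omega)\bigr)}.
\]
The upper block has full rank at \(Z=0\), and the admissible matrices \(U\) form
a compact set.
Orthonormalizing this block, we obtain constants \(K\) and \(\epsilon_0>0\),
independent of \(\nu\), such that
\[
\abs{z'-\psi(z)}\le K\norm Z_2,\qquad \norm{Z'}_2\le K\nu^{-s}\norm Z_2
\]
whenever \(\abs{z-z_*}\le r\) and \(\norm Z_2\le\epsilon_0\).
For \(\cS_0\) we have
\[
Z_0=\nu^{1/2-j_0}X_2\bigl(X_1\trans A_0^{-2j_0}X_1\bigr)^{-1/2},
\]
which tends to zero almost surely as \(\nu\to\infty\).
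Choose \(\nu\) so large that \(K\nu^{-s}\le1/2\), and that
\(\norm{Z_0}_2\le\min\{\epsilon_0,\delta/K\}\) with probability at least
\(1-\varepsilon/2\).

With probability at least \(1-\varepsilon\), the bounds on \(z_0\) and \(Z_0\)
both hold.
Induction with Lemma~\ref{lem:shadow} then gives \(\abs{z_m-z_*}\le r\) and
\(\norm{Z_m}_2\le2^{-m}\norm{Z_0}_2\) for all \(m\).
Hence the search spaces of cycle \(m\) differ by \(o(1)\) from those of a cycle
that starts at a hyperplane with \(\abs{z-z_*}\le r\).
The algorithm therefore stagnates.
\qed

\section{Proof of Theorem~\ref{thm:complex}}
\label{app:complex}
\emph{The induced map.}
Put \(\sigma_i=1/(\lambda_i-\zeta)\), \(h_i=(\sigma_i/\sigma_1)^q\), and
\(H=\diag(h_i)\).
Describe a plane by an equation \(w\trans\xi=0\).
Diagonal unitary matrices commute with \(\Phi\), so \(\Phi\) induces a map of
the moduli \(\abs{w_i}\), up to a common factor.
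To compute it, take \(w=[\sqrt u,\,1,\,e^{v/2}]\trans\) with
\(e^v<(c-a)/(a+b)\) and small \(u>0\).
The secular equation becomes
\[
u+(a-\theta)W_0(\theta)=0,\qquad
W_0(\theta)=\sum_{i=2,3}\frac{w_i^2}{\lambda_i-\theta},
\]
where \(W_0(a)<0\).
It has a root \(\theta\) that is analytic in \((u,v,b)\) near \(u=0\), equals
\(a\) at \(u=0\), and lies in \((0,a)\) for small \(u>0\).
This is the kept Ritz value.
Put \(\pi_i=w_i^2/\bigl((\lambda_i-\theta)W_0(\theta)\bigr)\) for \(i=2,3\), so
that \(\pi_2+\pi_3=1\).
Up to scaling, the Ritz vectors are
\[
x=\bigl[1,\ -\sqrt u\,\pi_2/w_2,\ -\sqrt u\,\pi_3/w_3\bigr]\trans,\qquad
y=w\times x.
\]
The plane \(\Span\{Hx,y\}\) has the normal \((x\trans Hx)w-(w\trans Hx)x\).
Put
\[
N=\pi_2h_2+\pi_3h_3,\qquad K=x\trans Hx=1+u\sum_{i=2,3}h_i\pi_i^2/w_i^2.
\]
Then \(w\trans Hx=\sqrt u\,(1-N)\).
The normal of \(\Phi(\cS)\) therefore has the entries \(\chi_iw_i\), where
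\[
\chi_1=\sigma_1^{-s}(N+K-1),\qquad
\chi_i=\sigma_i^{-s}\bigl(K+u(1-N)\pi_i/w_i^2\bigr)\quad(i=2,3).
\]
Let \(\alpha=2\log(\chi_1/\chi_2)\) and \(\beta=2\log(\chi_3/\chi_2)\), with
local branches of the logarithm.
The induced map is
\begin{equation}
\label{eq:reduced}
(\log u,\ v)\longmapsto(\log u+\re\alpha,\ v+\re\beta).
\end{equation}

\medskip
\emph{Signs at \(u=0\).}
At \(u=0\) we have \(\pi_3=-t\) and \(\pi_2=1+t\), where
\(t/(1+t)=e^v(a+b)/(c-a)\).
Thus \(t\) ranges over \((0,\infty)\), and \(\mathrm dt/\mathrm dv>0\).
With subscripts \(u\) and \(v\) denoting partial derivatives, we have at \(u=0\)
\begin{equation}
\label{eq:edge}
\begin{gathered}
\alpha=2\log N+2s\log(\sigma_2/\sigma_1),\qquad
\beta=2s\log(\sigma_2/\sigma_3),\\
\beta_u=2(N-1)(1+t+te^{-v}).
\end{gathered}
\end{equation}
In particular, \(\beta_v=O(u)\).

Now set \(b=c\), and write \(\zeta=\mi\gamma\).
Then \(\sigma_i/\sigma_1=(\gamma+\mi a)/(\gamma+\mi\lambda_i)\) and
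\(q\arctan(c/\gamma)=\pi/4\).
Hence
\[
h_2=he^{\mi\vartheta}(1+\mi),\qquad h_3=he^{\mi\vartheta}(1-\mi),\qquad
N=he^{\mi\vartheta}\bigl(1+(1+2t)\mi\bigr),
\]
where \(0<h<1/\sqrt2\) and \(\vartheta=q\arctan(a/\gamma)\in(0,\pi/4)\).
It follows that \(\re N<1\) and \(\im N>0\), and that
\(N^{-1}\,\mathrm dN/\mathrm dt\) is a positive multiple of \(1+2t+\mi\).
By~\eqref{eq:edge},
\begin{equation}
\label{eq:signs}
\re\alpha_v>0,\qquad\im\alpha_v>0,\qquad\re\beta_u<0,\qquad\im\beta_u>0.
\end{equation}

\medskip
\emph{An attracting fixed point.}
For \(b=c\) and \(u=0\), the function \(\re\beta\) vanishes identically, while
\(\re\alpha\) increases with \(v\) from a negative value to \(+\infty\).
So \(\re\alpha=\re\beta=0\) at some point \((0,v_0)\).
By~\eqref{eq:signs} and \(\beta_v=0\), the Jacobian matrix of
\((\re\alpha,\re\beta)\) with respect to \((u,v)\) is nonsingular there.
The implicit function theorem continues this solution to \(b\) near \(c\).
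For \(b<c\) we have \(\re\beta>0\) at \(u=0\).
Since \(\re\beta_u<0\), the solution then has \(u>0\).
It is a fixed point of~\eqref{eq:reduced}, and \(u\to0\) as \(b\uparrow c\).

The Jacobian matrix of~\eqref{eq:reduced} is \(J=I+\re\Gamma\), where
\[
\Gamma=\bmat{u\alpha_u&\alpha_v\\u\beta_u&\beta_v}.
\]
Lemma~\ref{lem:area}, with \(F=B^p\) and \(G=B^s\), gives
\(\det(I+\Gamma)=1\).
Taking real parts yields \(\det J=1+\det(\im\Gamma)\).
Hence, for \(b\) close to \(c\),
\[
\det J=1-u\im\alpha_v\im\beta_u+O(u^2)<1,\qquad
\det(J-I)=-u\re\alpha_v\re\beta_u+O(u^2)>0.
\]
Moreover, \(\det J\to1\) and \(\det(J+I)\to4\) as \(b\uparrow c\).
A real \(2\times2\) matrix with \(\abs{\det J}<1\) and \(\det(J\pm I)>0\) has
spectral radius less than one.
So the fixed point is attracting.

\medskip
\emph{Persistence.}
A small closed elliptical disk around the fixed point is mapped into its own
interior.
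The complex planes whose coordinates \((\log u,v)\) lie in this disk form a
compact set \(\mathcal K\) with nonempty interior, and
\(\Phi(\mathcal K)\subset\operatorname{int}\mathcal K\).
No search space of a cycle starting in \(\mathcal K\) contains the eigenvector
for \(a\), because neither \(x\) nor the normal of \(\Phi(\cS)\) has a zero
entry.
By compactness, the algorithm stagnates whenever \(\cS_0\in\mathcal K\).

On \(\mathcal K\), the two Ritz values have different distances to \(\zeta\),
and \(\Phi\) does not lose rank.
Hence the whole cycle depends continuously on the plane and on the matrix,
whether the latter is Hermitian or not.
The inclusion \(\Phi(\mathcal K)\subset\operatorname{int}\mathcal K\), and the
positive distance from the desired eigenvector, therefore persist for all
complex matrices near \(D\).
\qed

\end{document}
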